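# Multi-dueling Bandits with Dependent Arms: Near-Optimal Play in Every Round without Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-dueling bandit algorithm shows $m$ arms to a user and learns from comparisons among them. When users disagree there may be no best arm, and the natural target is a distribution that no arm can exploit. We give a SelfSparring algorithm whose sampling distribution is close to unexploitable *in every round*. The arms shown are split into contests of size $\ell$, and only the winners are observed. For $\ell=2$ no transitivity is needed. For $\ell\ge3$ we need a monotonicity condition, which every random-utility population satisfies. We assume that each user's probability of choosing an arm has bounded RKHS norm as a function of that arm. With probability $1-\delta$, the exploitability in every round $t$ is $O(\sqrt{\ell(1+\Gamma_t/m)/t}\,\ln(Kt/\delta))$, where $K$ is the number of arms and $\Gamma_t$ is an information gain of the kernel on single arms. For each fixed $\ell$, we prove lower bounds that match up to logarithms, for independent arms and for Matérn kernels.

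## 1 Introduction

Sui, Zhuang, Burdick and Yue (2017) introduced multi-dueling bandits with dependent arms, with clinical treatment as a motivating application. Their SelfSparring framework draws several arms from a single distribution, compares them, and updates a model defined on single arms. Their analysis is asymptotic, and it concerns independent arms whose preferences are totally ordered and approximately linear. They asked for finite-time guarantees and for guarantees governed by the dimension of a kernel.

The application asks for more than a cumulative regret bound. Users disagree, so aggregate preferences can be cyclic. A user may report only a favorite among several options. Moreover, low cumulative regret allows some late users to be served very badly.

We address these three issues together. Our algorithm, AvgSelfSparring, has a high-probability bound on the exploitability of the distribution that it actually plays, simultaneously for all rounds (Theorem 1). The bound assumes that win probabilities have bounded RKHS norm in the arm being evaluated. It covers duels with no transitivity assumption, and winner-only feedback from random-utility populations. For a fixed contest size, it yields the following minimax rates, up to logarithms (Corollaries 1 and 2, and Theorem 2).

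| Arms | Exploitability in round $t$ |
|---|---|
| $K$ independent arms | $\min\{1,\sqrt{(1+K/m)/t}\}$ |
| Matérn kernel on $[0,1]^d$, $\nu>1/2$, known horizon | $(mt)^{-\nu/(2\nu+d)}+t^{-1/2}$ |

The lower bounds hold even for algorithms that explore freely, see numerical scores, and are judged only on a final recommendation. For fixed contest size, serving every user well while observing only winners therefore costs at most logarithmic factors.

The first row with $m=2$ is the rate that Y. Zhang (2026) obtained for matrix games. To our knowledge, optimal every-round rates were not known for kernels, or for contests of three or more arms. In such contests the payoffs are nonlinear in the sampling distribution, and the table of win probabilities is indexed by $\ell$-tuples of arms. Our algorithm never estimates that table.

AvgSelfSparring is a new instance of the SelfSparring framework. We make no claim about the Thompson sampling instances of Sui et al.

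## 2 Background

### 2.1 Dueling Bandits

Write $P(a\succ b)=1/2+\phi(a,b)$. A *von Neumann winner* is a distribution $p$ with $\sum_b p(b)\phi(a,b)\le0$ for every arm $a$, and one always exists (Dudík et al., 2015). Sparring (Ailon et al., 2014) with adversarial bandit algorithms approaches such a distribution on average. Its individual iterates need not converge (Bailey and Piliouras, 2018). Saha and Krishnamurthy (2022) introduced best-response regret, which charges every round for its own exploitability. For kernels, near-optimal regret is known when preferences come from one utility function and a known link (Kayal et al., 2025).

For larger contests, the corresponding target is a *stable lottery* (Cheng et al., 2020; Charikar et al., 2025). Cai and Zheng (2026) study it as an equilibrium of a multi-player game. They give self-play guarantees, including last-iterate convergence for a convex–concave reformulation. Our concern is the statistical rate when only sampled winners are available.

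### 2.2 Last-Iterate Convergence

For $K\times K$ zero-sum games with observed actions, Hait et al. (2026) proved an every-round bound of $\tilde O(K^2/\sqrt t)$. Y. Zhang (2026) reached the optimal $\tilde O(\sqrt{K/t})$. That paper is the closest prior work, and we claim no priority for results or techniques in its setting. For bilinear games on convex sets, Maiti et al. (2026) obtain the rate $t^{-1/4}$ with uncoupled players and polynomial dependence on the dimension.

We use several known ideas.

- Playing the running average of a no-regret learner is the reduction of Cai et al. (2025), which is stated for linear utilities.
- Our variance bonus follows Exp3.P (Auer et al., 2002), and our transform of the estimates follows Catoni (2012).
- Y.-J. Zhang et al. (2026) correct the bias of a regularized kernel estimate inside exponential weights.
- Variance penalties are standard in off-policy learning (Swaminathan and Joachims, 2015).

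### 2.3 Gaussian Processes & Kernels

Let $\mathcal B$ be a set of $K\ge2$ arms, and let $k$ be a kernel on $\mathcal B$ with $k(b,b)\le1$. Fix vectors $\psi_b\in\mathbb R^K$ with $k(a,b)=\psi_a^\top\psi_b$. The RKHS norm $\|f\|_k$ is the least $\|\theta\|_2$ such that $f(b)=\psi_b^\top\theta$ for all $b$. The maximum information gain (Srinivas et al., 2010) is
$$\gamma_n=\max_{x_1,\dots,x_n\in\mathcal B}\tfrac12\ln\det\Big(I+\sum_{i\le n}\psi_{x_i}\psi_{x_i}^\top\Big).$$

For a nonnegative vector $D$ indexed by arms, let $|D|=\sum_bD(b)$. Given $\lambda>0$, define
$$V(D)=\lambda I+\sum_bD(b)\psi_b\psi_b^\top,\qquad \Lambda(D)=\ln\det\big(V(D)/\lambda\big).$$
The following lemma says that fractional designs have essentially the usual information gain.

**Lemma 1.** *If $|D|\le2n$, then $\Lambda(D)\le6\gamma_{\lceil n/\lambda\rceil}$.*

## 3 Multi-dueling Bandits

In round $t$ the algorithm computes a distribution $p_t$ from its past observations. It fills the $m$ slots of a slate $S_t$ with independent draws from $p_t$. An unobserved user $\omega_t$ is drawn from a fixed population, independently of the past and of the slate.

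**Feedback Mechanisms.** Fix a contest size $2\le\ell\le m$ and let $h=\lfloor m/\ell\rfloor$. The first $h\ell$ slots form $h$ disjoint contests, and each contest reports one winning slot. Given the user and the slate, these reports are independent.

A slot holding $b$ wins with probability $U_\omega(b;y)$, where $y\in\mathcal B^{\ell-1}$ lists the other arms in its contest. The order of $y$ is irrelevant.

With $\ell=2$ the feedback consists of duels. This covers the all-pairs mechanism of Sui et al., from which we use $h$ disjoint duels. With $\ell=m$ it is their winner-only mechanism.

**Exploitability.** Let
$$u_b(p)=\mathbb E_\omega\,\mathbb E_{y\sim p^{\otimes(\ell-1)}}U_\omega(b;y).$$
Every contest has exactly one winner, so $\langle p,u(p)\rangle=1/\ell$. Define
$$\operatorname{gap}(p)=\max_bu_b(p)-1/\ell\ \ge0.$$

For $\ell=2$, zero gap means that $p$ is a von Neumann winner. In general, no arm beats $\ell-1$ draws from $p$ with probability above $1/\ell+\operatorname{gap}(p)$.

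**Dependent Arms.** We assume that for a known $B\ge1$,
$$\|U_\omega(\cdot\,;y)\|_k\le B\quad\text{for all }\omega\text{ and }y.\tag{A1}$$
The norm involves only the first argument. When $h=1$, the user can be averaged out of the model, so (A1) is needed only for $\mathbb E_\omega U_\omega$.

**Monotonicity.** In place of a total order and Approximate Linearity, we assume
$$\langle p,u(p')\rangle+\langle p',u(p)\rangle\ge2/\ell\quad\text{for all distributions }p,p'.\tag{A2}$$
Equivalently, $\langle p-p',u(p)-u(p')\rangle\le0$.

In a *random-utility population*, each user assigns a continuous score distribution to each arm. The slots receive independent scores given the user, and the highest score in a contest wins. Examples include arbitrary mixtures of Plackett–Luce or Thurstone models. Arbitrary distributions over rankings are also included, with ties between copies of an arm broken uniformly.

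**Lemma 2.** *Condition (A2) always holds when $\ell=2$. For every $\ell$, it holds in every random-utility population.*

The proof uses the classical fact that a constant-sum game is monotone when payoffs are convex in the opponents' strategies (compare Goodman, 1980).

## 4 Algorithms & Results

AvgSelfSparring keeps two vectors. The weights $w$ belong to an internal learner, which proposes a distribution $q$ that may be highly exploitable. The masses $D$ accumulate these proposals, and the slate is drawn from $D/|D|$.

Set $\lambda=1/(4\ell^2B^2h)$. Fix any nondecreasing sequence
$$\Gamma_t\ge\max\{1,\gamma_{\lceil4\ell^2B^2ht\rceil}\},\qquad\text{and let}\qquad H_t=\ell+\Gamma_t/h.$$

---

**Algorithm 1: AvgSelfSparring**

Play the uniform distribution in rounds $1,\dots,2\ell$, and then set $D(b)=2\ell/K$ for all $b$.

For $n=2\ell,4\ell,8\ell,\dots$, start an epoch by setting
$$w(b)=1/K\text{ for all }b,\qquad\tau=12\Gamma_n/n,\qquad\eta=1/(40\sqrt{nH_n}).$$
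In each round $t=n+1,\dots,2n$:

1. **Propose.** Set $q=w/|w|$. Let $\alpha$ be the largest number in $(0,1]$ with $\Lambda(D+\alpha q)-\Lambda(D)\le\tau$.

2. **Average.** Set $D'=D+\alpha q$, $N=|D|$, $N'=N+\alpha$, $p=D/N$ and $p'=D'/N'$.

3. **Play** $m$ independent draws from $p_t=p'$. In contest $i$, let $x_i$ be the winning arm and $y_i$ the list of losing arms.

4. **Estimate.** With $V=V(D')$, set
$$Z(y)=N'-N\prod_{a\in y}\frac{p(a)}{p'(a)},\qquad Y(b)=\frac{N'}{h\ell}\sum_{i=1}^h\psi_b^\top V^{-1}\psi_{x_i}\,Z(y_i).$$
The product counts repeated arms with multiplicity.

5. **Add a bonus.** Set $\sigma_b^2=\psi_b^\top V^{-1}\psi_b$, $\ \chi=\sum_bq(b)^2/p'(b)$, and
$$\beta(b)=\frac{\eta\alpha\sigma_b}{\sqrt h}+2\eta^2\alpha^2\chi\Big(\ell+\frac{N'\sigma_b^2}{h}\Big).$$
Let $M(b)=\exp\big(\beta(b)+\operatorname{arsinh}(\eta Y(b))\big)$ if $\beta(b)\le1$, and $M(b)=e$ otherwise.

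6. **Update.** Set $w'(b)=w(b)\,M(b)\,D(b)/D'(b)$, and replace $(w,D)$ by $(w',D')$.

---

We now state the steps of the analysis. Full proofs are in Appendix A. Lemmas 3–5 concern one round and assume (A1) and (A2). Their expectations are conditional on the past.

The internal learner is trained on the finite difference
$$G=N'u(p')-Nu(p).$$
These vectors telescope, so their sum determines the payoffs against the distribution currently being played. This holds even though $u$ is nonlinear. Monotonicity bounds the learner's own payoff.

**Lemma 3.** $\langle q,G\rangle\le\alpha/\ell$.

Low regret for the internal learner therefore implies a small gap for $p_t$. The next step shows that $G$ can be estimated from winners alone. The winning arm enters through the kernel, and the losing arms enter through one scalar weight.

**Lemma 4.** *For every arm $b$, we have $|G(b)|\le2\ell\alpha$ and*
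$$|\mathbb EY(b)-G(b)|\le\frac{\alpha\sigma_b}{\sqrt h},\qquad \mathbb EY(b)^2\le4\alpha^2\chi\Big(\ell+\frac{N'\sigma_b^2}{h}\Big).$$

The obstacle is $\chi$. It measures how poorly the played distribution covers the proposal, and the kernel does not control it. The factor $D(b)/D'(b)$ in step 6 deals with it.

Averaged under $q$, this factor equals $1-\alpha\chi/N'$, which offsets the variance. Along any single arm it telescopes, so its total cost in log-weight is at most $\ln(Kt)$. Thus $\chi$ does not appear in the following bounds.

**Lemma 5.** *For every arm $b$,*
$$\mathbb E\,\frac{e^{\eta G(b)}}{M(b)}\le1,\qquad\text{and moreover}\qquad\mathbb E\,\frac{|w'|}{|w|}\le\exp\Big(\frac{\eta\alpha}{\ell}+6\eta\sqrt{\tau/h}\Big).$$

**Theorem 1.** *Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$, AvgSelfSparring satisfies*
$$\operatorname{gap}(p_t)\le2500\,\sqrt{\frac{\ell+\Gamma_t/h}{t}}\;\ln\frac{Kt}{\delta}\qquad\text{for all }t\ge1.$$

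The algorithm needs neither $\delta$ nor a horizon. Since $h\ge m/(2\ell)$, this is the bound stated in the abstract.

Summing over rounds bounds the best-response regret. It also bounds the regret of Sui et al. For $\ell=2$ and any fixed arm $b_1$, the conditional mean of $\sum_{b\in S_t}\phi(b_1,b)$ is at most $m\operatorname{gap}(p_t)$. Taking $\delta=1/(2T)$ gives, under (A1) alone,
$$\mathbb E\sum_{t\le T}\sum_{b\in S_t}\phi(b_1,b)=O\Big(\sqrt{m(m+\Gamma_T)T}\,\ln(KT)\Big).$$

### 4.1 Independent Arms Case

Take the identity kernel and $B=\sqrt K$. Then (A1) holds automatically, and $\gamma_n\le\frac K2\ln(1+n/K)$. The matrix $V$ is diagonal, so the algorithm stores $O(K)$ numbers between rounds. Substituting $\Gamma_t=\frac K2\ln(1+4\ell^2ht)$ in Theorem 1 gives the following.

**Corollary 1.** *Under (A2), with probability at least $1-\delta$, for all $t$,*
$$\operatorname{gap}(p_t)=\tilde O\Big(\sqrt{\ell(1+K/m)/t}\Big).$$

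In particular, with winner-only feedback from any random-utility population, the gap in every round is $\tilde O(\sqrt{(m+K)/t})$.

### 4.2 Dependent Arms Case

Let the arms be $[0,1]^d$, with a Matérn kernel of smoothness $\nu>1/2$. Its RKHS is norm-equivalent to the Sobolev space of order $\nu+d/2$, and $\gamma_n=\tilde O(n^{d/(2\nu+d)})$ (Vakili et al., 2021).

For an example satisfying both assumptions, take Plackett–Luce users whose log-weights are uniformly bounded in $C^r$, for an integer $r\ge\nu+d/2$. Each $U_\omega(\cdot\,;y)$ is the logistic function applied to a shifted log-weight, so the chain rule gives (A1). Lemma 2 gives (A2).

The kernel is Lipschitz, so (A1) implies $|u_b(p)-u_{b'}(p)|=O(B\|b-b'\|^{1/2})$. Given a horizon $T$, run the algorithm on a grid of mesh $T^{-2}$. Then $\ln K=O(d\ln(2T))$, and arms outside the grid add only $O(B/T)$ to the gap. Theorem 1 gives the following.

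**Corollary 2.** *Fix $\ell$, $B$ and the Matérn kernel, and assume (A1) and (A2). With probability at least $1-\delta$, for all $t\le T$, the gap against all arms of $[0,1]^d$ satisfies*
$$\operatorname{gap}(p_t)=\tilde O\big((mt)^{-\nu/(2\nu+d)}+t^{-1/2}\big).$$
*Here $\tilde O$ hides logarithms of $m$, $T$ and $1/\delta$.*

### 4.3 Lower Bounds

**Theorem 2.** *Consider any algorithm that chooses slates of $m$ arms for $t$ rounds, observes the score of every slot, and then outputs a distribution $p$. In each case below, there is a random-utility population satisfying (A1) on which the stated bound holds.*

*(i) For $K\ge2$ independent arms, with an absolute constant $c>0$,*
$$\mathbb E\operatorname{gap}(p)\ge\frac c\ell\min\Big\{1,\sqrt{(1+K/m)/t}\Big\}.$$

*(ii) For the Matérn kernel with $B>\|\mathbf 1\|_k$, and with $c>0$ depending only on $B$ and the kernel,*
$$\mathbb E\operatorname{gap}(p)\ge\frac c\ell\Big((mt)^{-\nu/(2\nu+d)}+t^{-1/2}\Big).$$

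For fixed $\ell$, Corollaries 1 and 2 are therefore optimal up to logarithms. The same holds for their sums over rounds, because an algorithm may output $p_s$ for a uniformly random round $s$.

## 5 Conclusions

Under RKHS regularity and monotonicity, self-sparring with a kernel on single arms can keep the played distribution nearly unexploitable in every round. No best arm, transitivity or link function is required. For fixed contest size, the rate is minimax optimal up to logarithms for independent arms and for Matérn kernels.

Two quantitative questions remain. First, for independent arms our upper and lower bounds differ by a factor $\ell^{3/2}$, apart from logarithms. We have thus not determined the best dependence on $m$ under winner-only feedback, where $\ell=m$. Second, if all $\binom m2$ duels are observed with independent noise, Theorem 2 does not apply, and a better dependence on $m$ may be possible. The results here are theoretical, and the constants have not been tuned for practical use.

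## A Proofs

### Proof of Lemma 1

The case $D=0$ is trivial. Otherwise, let $r=\lceil n/\lambda\rceil$, $p=D/|D|$ and $\Sigma=\sum_bp(b)\psi_b\psi_b^\top$. Then
$$\Lambda(D)\le\ln\det(I+2r\Sigma)\le2\ln\det(I+r\Sigma).$$

Draw $x_1,\dots,x_r$ independently from $p$, and put $A_j=I+\sum_{i\le j}\psi_{x_i}\psi_{x_i}^\top$. Each quadratic form $\psi_b^\top A_j^{-1}\psi_b$ lies in $[0,1]$, where $\ln(1+z)\ge z\ln2$. Hence
$$2\gamma_r\ge\mathbb E\ln\det A_r=\sum_{j=0}^{r-1}\mathbb E\ln\big(1+\psi_{x_{j+1}}^\top A_j^{-1}\psi_{x_{j+1}}\big)\ge\ln2\sum_{j=0}^{r-1}\mathbb E\operatorname{tr}(A_j^{-1}\Sigma).$$

The map $A\mapsto\operatorname{tr}(A^{-1}\Sigma)$ is convex, and $\mathbb EA_j=I+j\Sigma$. The last sum is therefore at least
$$\sum_{j=0}^{r-1}\operatorname{tr}\big((I+j\Sigma)^{-1}\Sigma\big)\ge\int_0^r\operatorname{tr}\big((I+s\Sigma)^{-1}\Sigma\big)\,ds=\ln\det(I+r\Sigma).$$
Thus $\Lambda(D)\le4\gamma_r/\ln2\le6\gamma_r$. ∎

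### Proof of Lemma 2

In both cases each $u_b$ is convex. For $\ell=2$ it is linear. In a random-utility population with score distribution functions $F_{\omega,b}$,
$$u_b(p)=\mathbb E_\omega\int\Big(\sum_ap(a)F_{\omega,a}(s)\Big)^{\ell-1}dF_{\omega,b}(s),$$
which is an average of powers of nonnegative linear functions.

Let $\bar p=(p+p')/2$. By convexity,
$$\frac1\ell=\langle\bar p,u(\bar p)\rangle\le\frac14\langle p+p',u(p)+u(p')\rangle=\frac1{2\ell}+\frac14\big(\langle p,u(p')\rangle+\langle p',u(p)\rangle\big).$$
This is (A2). The same proof applies on a continuous arm set, with integrals in place of sums. ∎

### Proof of Lemma 3

Since $\alpha q=N'p'-Np$, condition (A2) gives
$$\alpha\langle q,G\rangle=\frac{N'^2+N^2}{\ell}-NN'\big(\langle p,u(p')\rangle+\langle p',u(p)\rangle\big)\le\frac{(N'-N)^2}{\ell}=\frac{\alpha^2}{\ell}.$$
Divide by $\alpha$. ∎

### Proof of Lemma 4

*Moments of $Z$.* Let $y\sim p'^{\otimes(\ell-1)}$. Then $\mathbb EZ(y)=\alpha$. Since $p'-p=(\alpha/N')(q-p)$,
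$$\mathbb E|Z(y)|\le\alpha+N\big\|p'^{\otimes(\ell-1)}-p^{\otimes(\ell-1)}\big\|_1\le\alpha+N(\ell-1)\frac{2\alpha}{N'}\le2\ell\alpha.\tag{1}$$

We also have $p-p'=(\alpha/N)(p'-q)$. Therefore
$$\kappa:=\sum_b\frac{(p(b)-p'(b))^2}{p'(b)}=\frac{\alpha^2(\chi-1)}{N^2}.$$
In particular $\chi\ge1$. Because $\alpha q\le N'p'$ coordinatewise, $\chi\le N'/\alpha$. As $N\ge2\ell$, it follows that $\kappa\le\alpha N'/N^2\le2/N\le1/\ell$.

Using $e^z-1\le2z$ on $[0,1]$, we obtain
$$\mathbb EZ(y)^2=\alpha^2+N^2\big((1+\kappa)^{\ell-1}-1\big)\le\alpha^2+2(\ell-1)\alpha^2(\chi-1)\le2\ell\alpha^2\chi.\tag{2}$$

*The mean.* Define $G_\omega(b)=\mathbb E_y[U_\omega(b;y)Z(y)]$. A change of measure gives $\mathbb E_\omega G_\omega=G$. By (1), (2) and (A1),
$$|G_\omega(b)|\le2\ell\alpha,\qquad G_\omega(b)^2\le2\ell\alpha^2\chi,\qquad\|G_\omega\|_k\le2\ell\alpha B.$$
The first of these gives $|G(b)|\le2\ell\alpha$. By the third, we can write $G_\omega(b)=\psi_b^\top\theta_\omega$ with $\|\theta_\omega\|_2\le2\ell\alpha B$.

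Given $\omega$, the variable $Y(b)$ is the average of $h$ independent copies of
$$X=\frac{N'}{\ell}\sum_{j=1}^\ell\mathbf 1\{\text{slot }j\text{ wins}\}\;\psi_b^\top V^{-1}\psi_{a_j}\,Z(a_{-j}).$$
Here $a_1,\dots,a_\ell$ are independent draws from $p'$, and $a_{-j}$ omits $a_j$. The $\ell$ terms have equal means, so
$$\mathbb E[X\mid\omega]=\psi_b^\top V^{-1}\sum_aD'(a)\psi_aG_\omega(a)=G_\omega(b)-\lambda\psi_b^\top V^{-1}\theta_\omega.$$
Since $V\succeq\lambda I$, the last term has absolute value at most $\sqrt\lambda\,\sigma_b\|\theta_\omega\|_2\le\alpha\sigma_b/\sqrt h$. Averaging over $\omega$ proves the bias bound.

*The second moment.* We have
$$\sum_ap'(a)(\psi_b^\top V^{-1}\psi_a)^2=\frac{\psi_b^\top V^{-1}(V-\lambda I)V^{-1}\psi_b}{N'}\le\frac{\sigma_b^2}{N'}.$$
Only one slot wins, so $X^2$ has no cross terms. Bound each indicator by one, and use (2) and the independence of $a_j$ and $a_{-j}$. This gives
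$$\mathbb EX^2\le\frac{N'^2}{\ell^2}\cdot\ell\cdot\frac{\sigma_b^2}{N'}\cdot2\ell\alpha^2\chi=2\alpha^2\chi N'\sigma_b^2.$$

Conditioning on $\omega$,
$$\mathbb EY(b)^2\le\frac{\mathbb EX^2}{h}+\mathbb E\big[\mathbb E[X\mid\omega]^2\big]\le\frac{2\alpha^2\chi N'\sigma_b^2}{h}+4\ell\alpha^2\chi+\frac{2\alpha^2\sigma_b^2}{h}.$$
The claim follows because $\chi N'\ge1$. ∎

### Proof of Lemma 5

Since $n\ge\ell$ and $H_n\ge\ell$, we have $\eta\le1/(40\ell)$. Lemma 4 then gives $|\eta G(b)|\le1/2$.

*One arm.* We claim that
$$\mathbb E[1/M(b)]\le e^{-\eta G(b)},\qquad\mathbb EM(b)\le1+\eta G(b)+6\beta(b).\tag{3}$$
If $\beta(b)>1$, then $M(b)=e$ and both bounds are immediate.

Suppose that $\beta(b)\le1$, and omit $b$ from the notation. For every real $z$,
$$e^{\pm\operatorname{arsinh}z}=\sqrt{1+z^2}\pm z\le1\pm z+z^2/2.$$
Lemma 4 and the definition of $\beta$ therefore give
$$\mathbb E\,e^{\pm\operatorname{arsinh}(\eta Y)}\le1\pm\eta G+\beta.$$

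The minus sign gives $\mathbb E[1/M]\le e^{-\beta}(1-\eta G+\beta)\le e^{-\eta G}$. The plus sign gives
$$\mathbb EM\le1+\eta G+(e^\beta-1)(1+\eta G)+\beta e^\beta\le1+\eta G+3\beta+3\beta.$$
This proves (3), and with it the first assertion of the lemma.

*The total weight.* We have $D(b)/D'(b)=1-\alpha q(b)/(N'p'(b))\in(0,1]$ and $1+\eta G(b)\ge1/2$. By (3),
$$\mathbb E\frac{|w'|}{|w|}=\sum_bq(b)\frac{D(b)}{D'(b)}\mathbb EM(b)\le1+\eta\langle q,G\rangle-\frac{\alpha\chi}{2N'}+6\langle q,\beta\rangle.\tag{4}$$

Apply $1-z\le-\ln z$ to the eigenvalues of $V^{-1/2}V(D)V^{-1/2}$. By the choice of $\alpha$,
$$\alpha\sum_bq(b)\sigma_b^2=\operatorname{tr}\big(I-V^{-1}V(D)\big)\le\Lambda(D')-\Lambda(D)\le\tau.$$
Cauchy–Schwarz and $\alpha\le1$ now give $\alpha\sum_bq(b)\sigma_b\le\sqrt\tau$.

The total mass is $2\ell$ after round $2\ell$ and grows by at most one per round. Hence $N'\le2n$ and $N'\tau\le24\Gamma_n$. It follows that
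$$6\langle q,\beta\rangle\le6\eta\sqrt{\tau/h}+12\eta^2\alpha\chi\Big(\ell+\frac{N'\tau}{h}\Big)\le6\eta\sqrt{\tau/h}+288\,\eta^2H_n\,\alpha\chi.$$

Finally, $288\eta^2H_n=288/(1600n)\le1/(2N')$. The negative term in (4) therefore absorbs the term containing $\chi$. Lemma 3 and $1+z\le e^z$ complete the proof. ∎

### Proof of Theorem 1

For $t\le2\ell$ the stated bound exceeds one, so assume $t>2\ell$. Let $D_t$, $N_t$ and $w_t$ be the values at the end of round $t$, before any reset. Thus $p_t=D_t/N_t$. Let $G_t$ and $M_t$ be the values of $G$ and $M$ in round $t$, and put $L_t=\ln(Kt/\delta)\ge1$.

*Step 1: the mass grows linearly.* Consider an epoch $(n,2n]$. Each round with $\alpha<1$ increases $\Lambda$ by exactly $\tau$, and no round decreases it. By Lemma 1, the total increase is at most $6\Gamma_n$. Hence at most $n/2$ rounds have $\alpha<1$, and $N_{2n}\ge N_n+n/2$.

By induction, $N_n\ge n/2$ at the start of every epoch. Therefore
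$$N_t\ge t/4.\tag{5}$$

*Step 2: one epoch.* Let $n=2\ell\cdot2^i$. By Lemma 5, the following $K+1$ processes are nonnegative supermartingales during the epoch, each starting at one:
$$\prod_{s=n+1}^t\frac{e^{\eta G_s(b)}}{M_s(b)}\quad(b\in\mathcal B),\qquad|w_t|\exp\Big(-\frac{\eta(N_t-N_n)}{\ell}-6\eta(t-n)\sqrt{\tau/h}\Big).$$

By Ville's maximal inequality, with probability at least $1-\delta2^{-i-1}$ none of them exceeds $(K+1)2^{i+1}/\delta$. This threshold is at most $Kn/\delta$. A union bound makes these events hold in all epochs with probability at least $1-\delta$. We work on that event from now on.

Fix $t\in(n,2n]$ and an arm $b$. The last supermartingale gives
$$\ln|w_t|\le\frac{\eta(N_t-N_n)}{\ell}+6\eta n\sqrt{\tau/h}+L_t.$$

The mass ratios in the weight update telescope. Since $D_n(b)\ge1/K$ and $D_t(b)\le t$, the supermartingale for $b$ gives
$$\ln|w_t|\ge\ln w_t(b)=-\ln K+\sum_{s=n+1}^t\ln M_s(b)+\ln\frac{D_n(b)}{D_t(b)}\ge\eta\sum_{s=n+1}^tG_s(b)-3L_t.$$

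The last sum equals $N_tu_b(p_t)-N_nu_b(p_n)$. Define $E_t(b)=N_t(u_b(p_t)-1/\ell)$. Comparing the two bounds on $\ln|w_t|$, we obtain
$$E_t(b)-E_n(b)\le6\sqrt{12n\Gamma_n/h}+\frac{4L_t}{\eta}\le181\,L_t\sqrt{nH_n}.\tag{6}$$

*Step 3: all epochs.* Add (6) over the completed epochs and the current one. The square roots of their lengths sum to at most $\sqrt t/(1-2^{-1/2})\le3.42\sqrt t$. Also $E_{2\ell}(b)\le2\ell\le2\sqrt{tH_t}$. Since $L_t$ and $H_t$ are nondecreasing,
$$E_t(b)\le625\,L_t\sqrt{tH_t}.$$
Divide by $N_t$, use (5), and maximize over $b$. ∎

### Proof of Theorem 2

*The instances.* For a function $f$ with $|f|\le1/2$, let arm $b$ have score density $1+f(b)(2s-1)$ on $[0,1]$. For fixed opponents $y$, the win probability has the form $U(b;y)=A_y+A'_yf(b)$ with $|A_y|,|A'_y|\le1$. Its norm is therefore at most $\|\mathbf 1\|_k+\|f\|_k$. For independent arms, (A1) is automatic.

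Put $z=\langle p,f\rangle$. The score of a draw from $p$ has distribution function $F_z(s)=s-zs(1-s)$. Subtracting $\langle p,u(p)\rangle=1/\ell$ from $u_b(p)$ gives
$$u_b(p)-\frac1\ell=\zeta(z)\,(f(b)-z),\qquad\zeta(z)=\int_0^1(2s-1)F_z(s)^{\ell-1}\,ds.\tag{7}$$

Integration by parts shows that $\zeta(z)=\mathbb E[S(1-S)]$, where $S$ has distribution function $F_z^{\ell-1}$. Since $F_z'\le3/2$,
$$\zeta(z)\ge\frac49\,\mathbb E\big[F_z(S)(1-F_z(S))\big]=\frac49\cdot\frac{\ell-1}{\ell(\ell+1)}\ge\frac1{7\ell}.\tag{8}$$

*First family: a hidden good region.* This is the usual packing argument (Auer et al., 2002; Scarlett et al., 2017). Suppose that $f_1,\dots,f_J$ are nonnegative, have disjoint supports, and each have maximum $\varepsilon\le1/2$. Suppose also that $J\ge2$ and $8mt\varepsilon^2\le J$.

Let $P_i$ be the law of the transcript under $f_i$, and let $P_0$ be its law under $f=0$. For one score, the KL divergence from the uniform law to the law under $f_i$ is at most
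$$\int_0^1\frac{f_i(b)^2(2s-1)^2}{1+f_i(b)(2s-1)}\,ds\le f_i(b)^2.$$
The chain rule and the disjoint supports give $\sum_i\mathrm{KL}(P_0\|P_i)\le mt\varepsilon^2$. By the inequalities of Pinsker and Jensen, the average total variation distance between $P_0$ and $P_i$ is at most $1/4$. Hence
$$\frac1J\sum_i\mathbb E_i\,p(\operatorname{supp}f_i)\le\frac1J+\frac14\le\frac34.$$
By (7) and (8), some instance satisfies
$$\mathbb E\operatorname{gap}(p)\ge\frac{\varepsilon}{28\ell}.\tag{9}$$

For independent arms, take $J=K$ multiples of indicator functions, with $\varepsilon=\min\{1/2,\sqrt{K/(8mt)}\}$.

For the Matérn kernel, let $j=\lceil(2mt)^{1/(2\nu+d)}\rceil\ge2$ and divide the cube into $J=j^d$ equal cells. Place a rescaled smooth bump of height $\varepsilon=c_0j^{-\nu}$ inside each cell. Its Sobolev norm of order $\nu+d/2$ is $O(\varepsilon j^\nu)=O(c_0)$. A sufficiently small $c_0\le1/2$ thus ensures both $\|f_i\|_k\le B-\|\mathbf 1\|_k$ and $8mt\varepsilon^2\le J$. Here $\varepsilon$ is of order $(mt)^{-\nu/(2\nu+d)}$.

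*Second family: two types of user.* Fix $f$ with $|f|\le1/2$ that takes both values $a$ and $-a$, for some $a>0$. For independent arms, take $a=1/2$. For the Matérn kernel, take a fixed smooth $f$ with $\|f\|_k\le B-\|\mathbf 1\|_k$.

Users have types $\omega\in\{-1,1\}$ with mean $\mu$, and type $\omega$ uses the function $\omega f$. By (7),
$$u_b(p)-\frac1\ell=\xi_\mu(z)(f(b)-z),\qquad\xi_\mu(z)=\frac{\zeta(z)-\zeta(-z)}2+\mu\,\frac{\zeta(z)+\zeta(-z)}2.$$

Apply Lemma 2 at $\mu=0$ to $p$ and to a distribution under which $f$ has mean zero. It gives $z\,\xi_0(z)\le0$. Together with (8), this has two consequences for $\mu_0>0$.

- If $z\ge0$ and $\mu=-\mu_0$, then $\xi_\mu(z)\le-\mu_0/(7\ell)$. An arm with $f(b)=-a$ shows that the gap is at least $a\mu_0/(7\ell)$.
- If $z<0$ and $\mu=\mu_0$, an arm with $f(b)=a$ gives the same bound.

Take $\mu_0=1/(3\sqrt t)$. The two instances differ only in the law of the $t$ user types. Their transcripts therefore have KL divergence at most
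$$t\mu_0\ln\frac{1+\mu_0}{1-\mu_0}\le3t\mu_0^2=\frac13,$$
and total variation distance below $1/2$. In one of the two instances, the unfavorable case above has probability at least $1/4$. In that instance,
$$\mathbb E\operatorname{gap}(p)\ge\frac{a}{84\,\ell\sqrt t}.\tag{10}$$

Taking the larger of (9) and (10) proves both (i) and (ii). ∎
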